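# How Many Artificial Currencies Does Distribution-free Routing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On two parallel arcs, static prices in one artificial currency lead selfish commuters to the system optimum, although the operator knows nothing about their urgency. How much of this survives on a general network? We answer this question for a continuum of forward-looking agents who commute over a long horizon with private, independently drawn daily urgencies. For each origin-destination pair, the operator posts a menu of routes with static prices in $m$ currencies, including one route that earns all of them. We prove that, on every network with continuous and strictly increasing travel times, the best time-averaged societal cost that can be guaranteed for all urgency distributions is exactly the cost of the best flow with at most $m+1$ distinct travel times per pair. Explicit prices attain this value in every equilibrium, stationary or not. Exact optimality therefore takes $n-1$ currencies when the optimum uses $n$ parallel arcs with distinct travel times. Near-optimality is much cheaper. If the societal cost is the total travel time and travel times are polynomials of fixed degree $q$ with non-negative coefficients, the worst-case relative loss is $\Theta(1/m)$, regardless of network size. On parallel networks it is asymptotic to $(q+1)\arctan^2(\sqrt q)/(6m^2)$.

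## I. Introduction

Self-interested route choices can make a transportation network markedly less efficient than it could be [1]. Monetary tolls can remove this inefficiency, but they weigh most on low incomes, and their design depends on how users value time. Salazar, Paccagnan, Agazzi and Heemels [2] proposed a remedy for both problems. Commuters pay a non-tradable currency, Karma, on a fast arc and earn it on a slow one. Since Karma is conserved in steady state, the price ratio fixes the flows, and each agent is free to save the fast arc for her urgent days. The prices are *distribution-free*: they do not depend on the distribution of urgency.

This argument works because two arcs leave one degree of freedom and one currency supplies one conservation law. A road network has many degrees of freedom. We determine what distribution-free pricing can achieve there with any given number of currencies. The answer is that $m$ currencies can sustain $m+1$ different travel times per origin-destination pair, and no more.

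*Related work:* Optimal fixed tolls exist for heterogeneous users whose sensitivities are known [3], [4], whereas the guarantees are more limited when they are not [5], [6]. Artificial currencies have mostly been studied in combination with bidding [7]–[9], including economies with separate accounts for different resources [10].

The closest results concern posted prices. For $n$ parallel arcs, Pedroso, Heemels and Salazar [11] compute single-currency prices numerically from the urgency distribution, assuming that the flows converge. Van de Sanden, Schoukens and Salazar [12] learn time-varying prices from data and evaluate them in simulation. Fairness with two resources is treated in [13], and closed-form token tolls for boundedly rational agents in [14]. To our knowledge, the best distribution-free guarantee for agents with private urgency was not known even for three arcs.

We borrow several ideas. Our prices implement a quota, the device used by Jackson and Sonnenschein [15] to link decisions. Frankel [16] showed that such constraints can be worst-case optimal in delegation problems, which have no congestion. Inverse-square losses from finitely many service classes appear in Wilson's theory of rationing [17], and our parallel-network constant comes from a high-resolution quantization argument [18]. We also use Roughgarden's bound on the spread of optimal travel times [19] and a pacing rule in the spirit of [20].

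*Statement of contributions:* We work with the long-horizon game and the route-based schemes of Section II. First, we find the exact optimal distribution-free guarantee for every network, every continuous societal cost and every number of currencies. Second, we show that the optimal prices make the flows converge in time average in every equilibrium, for heterogeneous populations and any initial Karma. Agents with the same origin and destination then bear the same average discomfort, and each distributes it optimally over her days. Third, for polynomial discomforts and total discomfort as the objective, we find the order of the worst-case loss on general networks and its sharp constant on parallel networks.

*Organization:* Section II sets up the model and Section III states the main theorem. Section IV describes individual behavior through shadow prices, from which Section V derives both halves of the theorem. Section VI quantifies the efficiency loss and Section VII concludes. Proofs are collected in the appendices.

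## II. Problem Formulation

### A. Central Operator's Problem

Consider a finite digraph with finitely many origin-destination pairs. Pair $w$ has a finite set of routes $\mathcal R_w$ and a demand $Q_w>0$, with $\sum_wQ_w=1$. A *flow* $f$ assigns $f_j\ge0$ to each route $j$ so that $\sum_{j\in\mathcal R_w}f_j=Q_w$. It induces the arc flows $x=x(f)$, where $x_e=\sum_{j\ni e}f_j$.

Arc $e$ causes a discomfort $d_e(x_e)\ge0$, such as travel time, which is continuous and strictly increasing. The discomfort of route $j$ is $d_j(x)=\sum_{e\in j}d_e(x_e)$, and $D$ denotes an upper bound on all route discomforts. The societal cost $C(x)$ is any continuous function.

**Problem 1 (Central Operator's Problem).** Keep the daily societal cost as close as possible to $C^\star=\min_fC(x(f))$.

**Definition II.1 (Pricing Scheme).** A scheme with $m$ currencies consists of a menu $\mathcal M_w\subseteq\mathcal R_w$ for each pair and a price vector $p_j\in\mathbb R^m$ for each offered route. Each menu contains a *reward route*, whose $m$ prices are all negative.

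### B. Individual Agent's Problem

Each agent travels between her origin and destination on days $t=1,\dots,T$. Every morning she privately observes her urgency $s(t)>0$, which is i.i.d. over days with finite mean $\bar s$. We write $s(t)=\sigma(u(t))$, where the *rank* $u(t)$ is uniform on $(0,1)$ and $\sigma$ is non-increasing. Every urgency distribution has this form.

The agent holds Karma $k(t)\in\mathbb R^m_+$. A *policy* selects a route $J(t)$ from her menu, possibly at random, based on her past and on $u(t)$.

**Problem 2 (Individual Agent's Problem).** Given $x(1),\dots,x(T)$, choose a policy minimizing
$$U=\mathbb E\sum_{t=1}^Ts(t)\,d_{J(t)}(x(t))\quad\text{s.t.}\quad k(t+1)=k(t)-p_{J(t)}\ge0\ \text{ for all }t .$$

### C. Infinitely Many Agents and Equilibrium

A *population* is a continuum of agents divided into finitely many types. A type specifies a pair $w$, a function $\sigma$ and an initial Karma $k(1)$, none of which depends on $T$. The types of pair $w$ have total mass $Q_w$. Given one policy per type, $f_j(t)$ is the mass-weighted sum of the probabilities $\mathbb P(J(t)=j)$, and $x(t)=x(f(t))$.

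**Definition II.2 (Equilibrium).** A policy profile is an *equilibrium* if each policy solves Problem 2 for the flows that the profile generates. An *equilibrium sequence* consists of one profile for each horizon $T$, in which each policy is optimal up to $o(T)$. The sequence *converges to* $\hat x$ if
$$\frac1T\sum_{t=1}^T\|x(t)-\hat x\|\to0\qquad(T\to\infty).$$

Convergence thus means that the daily flow is close to $\hat x$ on all but a vanishing fraction of the days.

**Lemma II.3 (Existence).** Every scheme, population and horizon admits an equilibrium.

Appendix A contains the proof.

**Problem 3 (Distribution-free Pricing Problem).** Among the schemes $\mathcal S$ with $m$ currencies, minimize
$$G(\mathcal S)=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^TC(x(t)),$$
where the supremum runs over all populations and all their equilibrium sequences.

### D. Discussion

Three modeling choices deserve comment. First, the agents of [2] follow a receding-horizon rule and may stay at home. Ours travel daily and optimize over the whole horizon, and we impose no stationarity. Second, prices are attached to routes, and the operator may withhold routes, as a mobility provider does when it offers itineraries. Our construction uses this freedom, and our lower bound holds in spite of it. Third, the reward route plays the part of the slow arc in [2]: every agent can always travel and can always save. It is also used in the lower bound.

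## III. Solution of the Pricing Problem

Let $\mathcal F_m$ be the set of flows with at most $m+1$ discomfort levels per pair:
$$\mathcal F_m=\Big\{f:\ \big|\{d_j(x(f)):j\in\mathcal R_w,\ f_j>0\}\big|\le m+1\ \text{ for all }w\Big\}.$$
This set is non-empty and compact (see Appendix E), so we can define $C_m=\min_{f\in\mathcal F_m}C(x(f))$.

Every $\hat f\in\mathcal F_m$, with $\hat x=x(\hat f)$, defines a *tiered scheme*. For pair $w$, offer the routes used by $\hat f$. Let $\ell_1<\dots<\ell_L$ be their discomforts at $\hat x$, and say that the routes with discomfort $\ell_i$ form *tier* $i$. Let $F_i$ be the share of $Q_w$ carried by tiers $1,\dots,i$, with $F_0=0$. The price of route $j$ in currency $i$ is
$$p_{j,i}=\begin{cases}1-F_i&\text{if the tier of $j$ is at most }i,\\-F_i&\text{otherwise,}\end{cases}\qquad i=1,\dots,L-1.\tag{1}$$
Any remaining currency has price $-1$ on all routes and plays no role. The routes of tier $L$ are reward routes.

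With two tiers, (1) gives the prices of [2]. With three tiers carrying 20%, 30% and 50% of the demand, the prices multiplied by ten are $(8,5)$, $(-2,5)$ and $(-2,-5)$.

**Theorem III.1 (Optimal Distribution-free Guarantee).** For every network of Section II and every $m\ge0$,
$$\min_{\mathcal S}G(\mathcal S)=C_m .$$
The minimum is attained by the tiered scheme of any flow that minimizes $C$ over $\mathcal F_m$.

The theorem follows from Theorems V.2 and V.5 below. Applying it to $C(x)=\|x-\hat x\|$ characterizes the flows that can be enforced.

**Corollary III.2 (Number of Currencies).** There is a scheme with $m$ currencies under which all equilibrium sequences of all populations converge to $\hat x$ if and only if $\hat x\in x(\mathcal F_m)$.

A target that uses $n$ parallel arcs with distinct discomforts thus needs exactly $n-1$ currencies. In particular, one currency already fails on three arcs. More generally, consider a single pair whose polytope of arc flows has dimension $N$. By Carathéodory's theorem, $N$ currencies always suffice. They are necessary if the route discomforts at $\hat x$ are distinct and $\hat x$ cannot be carried by $N$ routes. The latter condition holds for almost every point of the polytope.

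When the route discomforts are distinct, the count does not drop even if the operator knows the urgency distribution almost exactly.

**Proposition III.3 (Arbitrarily Small Uncertainty).** Consider a single pair with $n$ routes and a target $\hat x\notin x(\mathcal F_m)$ at which all route discomforts are distinct. Fix a scheme with $m$ currencies and a $C^1$ function $\sigma_0:[0,1]\to(0,\infty)$ with $\sigma_0'<0$. Suppose all agents have
$$\sigma_c(u)=\sigma_0(u)+\sum_{l=0}^{n-1}c_lu^l .$$
Then, for almost every sufficiently small $c\in\mathbb R^n$, no equilibrium sequence converges to $\hat x$.

We prove this in Appendix F.

## IV. Best Response Strategy

An optimal policy may depend on all $m$ balances and on all future flows. Over a long horizon, however, it behaves as if each currency had a deterministic daily value. Given shadow prices $\lambda\in\mathbb R^m$, define the *slack* of a choice $J$ as
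$$\xi=s\,d_J(x)+\lambda^\top p_J-\min_{j\in\mathcal M_w}\big(s\,d_j(x)+\lambda^\top p_j\big)\ \ge0.\tag{2}$$

**Lemma IV.1 (Shadow Prices).** Fix a scheme, a population and an equilibrium sequence. For each $T$ and each type there are deterministic vectors $\lambda(1),\dots,\lambda(T)\in\mathbb R^m_+$ such that
$$\sum_{t=1}^T\mathbb E\,\xi(t)=o(T),\qquad\sum_{t=1}^T\lambda_i(t)\,\mathbb E\,p_{J(t),i}\ge-o(T)\quad(i=1,\dots,m).\tag{3}$$
Types that differ only in their initial Karma have the same shadow prices.

The proof is given in Appendix B. The first relation says that choices are almost optimal at the shadow prices. The second says that valuable Karma is not left unspent.

## V. Mesoscopic Average Behavior

### A. Convergence under Tiered Prices

Fix a tiered scheme and a type. Define the *reference choice* $\hat J$ as follows: if $u\in(F_{i-1},F_i]$, take a route of tier $i$, drawn in proportion to $\hat f$. Reference choices generate the flow $\hat f$, and $\mathbb E\,p_{\hat J,i}=0$ for $i<L$. Let $\theta_i=\sigma(F_i)>0$ be the urgency that separates tiers $i$ and $i+1$.

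Agents minimize urgency-weighted discomfort, whereas the monotonicity of congestion concerns unweighted discomfort. The next inequality connects the two for every distribution.

**Lemma V.1 (Removing the Urgency Weights).** Let $0<\eta\le\min_{i<L}\theta_i$ and $\lambda\ge0$. For all flows $x$, ranks $u$ and choices $J$ with slack $\xi$,
$$d_J(x)-d_{\hat J}(x)+\sum_{i<L}\frac{\lambda_i}{\theta_i}\big(p_{J,i}-p_{\hat J,i}\big)\le\frac\xi\eta+2D\,\mathbf 1\{s<\eta\}.\tag{4}$$

For the pair of a given type, set $\ell(u)=\ell_i$ when $u\in(F_{i-1},F_i]$.

**Theorem V.2 (Convergence, Equity and Urgency-awareness).** Under the tiered scheme of $\hat f\in\mathcal F_m$, every equilibrium sequence of every population converges to $\hat x$. Moreover, every type satisfies
$$\frac1T\sum_t\mathbb E\,d_{J(t)}(x(t))\to\int_0^1\ell(u)\,du,\qquad\frac UT\to\int_0^1\sigma(u)\ell(u)\,du.\tag{5}$$

Both statements are proved in Appendix C. The first limit in (5) is the same for all agents of a pair. By the rearrangement inequality, the second is the lowest perceived discomfort that a planner observing all urgencies could give the agent while assigning her each route $j$ with frequency $\hat f_j/Q_w$.

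Approximate convergence requires no foresight. We measure it by
$$M(x)=\sum_e\big(d_e(x_e)-d_e(\hat x_e)\big)(x_e-\hat x_e),$$
which is continuous and positive for $x\ne\hat x$.

**Proposition V.3 (Agents without Foresight).** Consider a tiered scheme and a population with urgencies at most $s_{\max}$. Let $k_{\rm ref}>1$ and $\gamma=s_{\max}D/(k_{\rm ref}-1)$. Suppose that each day the flows form a Wardrop equilibrium in which every agent minimizes
$$s\,d_j(x(t))+\gamma\sum_i\max\{k_{\rm ref}-k_i(t),0\}\,p_{j,i}$$
over her menu. Then all balances stay non-negative, and
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TM(x(t))\le\frac{m\gamma}{2\theta_{\min}},$$
where $\theta_{\min}$ is the smallest threshold $\theta_i$ of any type.

Appendix D contains the proof.

### B. A Lower Bound for Arbitrary Prices

To keep two routes with different discomforts in use, their shadow costs must differ by about the urgency at which agents switch between them. If urgencies are widely spread, successive differences have very different magnitudes and cannot satisfy a fixed linear relation. With $m$ currencies, however, any $m+1$ differences satisfy one.

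Let $\sigma_K(u)=e^{K(1-u)}$, which describes the log-uniform distribution on $[1,e^K]$.

**Lemma V.4 (Collapse to $m+1$ Levels).** Fix a menu, prices in $\mathbb R^m$ and $\eta>0$. For all sufficiently large $K$, the following holds for every $x$ and every $\lambda\in\mathbb R^m$. If $s=\sigma_K(u)$ and a random choice $J$ has $\mathbb E\,\xi\le\eta^2/4$, then there are no $m+2$ routes that are each chosen with probability at least $\eta$ and whose discomforts differ pairwise by at least $\eta$.

**Theorem V.5 (Lower Bound).** For every scheme with $m$ currencies and every $\varepsilon>0$ there is a $K$ with the following property. If all agents have $\sigma=\sigma_K$, then, whatever their initial Karma, every equilibrium sequence satisfies
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TC(x(t))\ge C_m-\varepsilon .$$

We prove both statements in Appendix E. The bound needs neither heterogeneous distributions nor an unfavorable choice of equilibrium. Lemma V.4 also ignores where $\lambda$ comes from. The same obstruction therefore applies to Wardrop equilibria under monetary tolls $\lambda^\top p_j$, or under $m$ kinds of tradable credits [21] with fixed charges, even if $\lambda$ is tuned to the true distribution.

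## VI. Efficiency Results

By Theorem III.1, the price of anarchy of the best distribution-free scheme is $C_m/C^\star$. If societal and individual costs are unrelated, this ratio can grow with the network. For example, take $n\ge m+1$ parallel arcs with $d_j(x_j)=2j+x_j$ and $C(x)=\sum_jx_j^2$. Flows in $\mathcal F_m$ use at most $m+1$ arcs, so $C_m/C^\star=n/(m+1)$.

For the usual objective of total discomfort, the loss is bounded independently of the network.

**Theorem VI.1 (Price of Anarchy with $m$ Currencies).** Let $C(x)=\sum_ex_ed_e(x_e)$ and fix an integer $q\ge1$. Let the $d_e$ be non-constant polynomials of degree at most $q$ with non-negative coefficients.

(a) Over all networks, with any number of pairs, and for all $m\ge0$,
$$1+\frac1{512(m+1)}\le\sup\frac{C_m}{C^\star}\le1+\frac{q\ln(q+1)}{m+1}.$$
The lower bound holds already for one pair on a series-parallel network with affine discomforts.

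(b) Over all parallel networks, as $m\to\infty$,
$$\sup\frac{C_m}{C^\star}=1+(1+o(1))\,\frac{(q+1)\arctan^2\sqrt q}{6\,m^2}.$$

The proof is given in Appendix G. A scheme meeting the upper bound in (a) is obtained from two convex traffic assignment problems. The coefficient of $1/m^2$ in (b) is $\pi^2/48\approx0.21$ for affine discomforts. It is about $1.02$ for $q=4$, which covers the Bureau of Public Roads functions used in [2].

## VII. Conclusion

For forward-looking commuters and static route prices, $m$ artificial currencies enforce, for all urgency distributions, exactly the flows with at most $m+1$ discomfort levels per pair. This explains why one currency suffices on two arcs and shows that larger networks generally need more. For total discomfort with polynomials of fixed degree, a relative loss of $\varepsilon$ takes $\Theta(1/\varepsilon)$ currencies in the worst case, and $\Theta(1/\sqrt\varepsilon)$ on parallel networks.

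Two questions remain open. The distribution in Theorem V.5 depends on the scheme and may have a wide support, so better approximation guarantees may be possible when $s_{\max}/s_{\min}$ is known to be small. It is also unknown how much is lost when prices must add up along arcs and no route can be withheld.

## Appendix A: Proof of Lemma II.3

Fix a type. For each affordable route history $h$ of length $t\le T$, let $\varphi_h(u)\in[0,1]$ be the probability of following $h$ given $u(t)=u$, and set $\varphi_\emptyset=1$. Each rank is independent of the past, so for histories shorter than $T$,
$$\sum_j\varphi_{hj}(u)=\int_0^1\varphi_h\qquad\text{for almost every }u,$$
where the sum runs over the affordable extensions of $h$. Conversely, any such family is realized by choosing $j$ after $h$ with probability $\varphi_{hj}(u)/\int\varphi_h$.

These families form a convex, weak\*-compact subset of a finite power of $L^\infty$. The set is non-empty thanks to the reward route. Flows are linear in the numbers $\int\varphi_h$. The cost $U$ is linear in the numbers $\int\sigma\varphi_h$, with coefficients that are continuous in the flows. The best response correspondence therefore has a closed graph and non-empty convex values. It has a fixed point by the Kakutani–Fan–Glicksberg theorem [22]. ∎

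## Appendix B: Proof of Lemma IV.1

The case $m=0$ is immediate, so let $m\ge1$. Let $\bar k$ bound all initial balances. Choose $P,r>0$ so that $|p_{j,i}|\le P$ for all offered routes and all prices of the reward route are at most $-r$.

*Step 1: Relaxation.* Let the agent choose, for each day, a randomized rule mapping $u(t)$ to a route, subject only to
$$S(t):=\sum_{\tau\le t}\mathbb E\,p_{J(\tau)}\le\bar k\mathbf 1,\qquad t=1,\dots,T.\tag{6}$$
Let $V$ be the infimum of $U$ under (6). This is a convex problem with finitely many constraints, and always taking the reward route satisfies them strictly. By Lagrange duality under Slater's condition [23, Ch. 8], there are multipliers $\nu(t)\in\mathbb R^m_+$ for which $V$ is the unconstrained infimum of the Lagrangian. With $\lambda(t)=\sum_{\tau\ge t}\nu(\tau)$, this reads
$$V=\sum_t\mathbb E\min_j\big(s\,d_j(x(t))+\lambda(t)^\top p_j\big)-\bar k\,\mathbf 1^\top\lambda(1).$$
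The relaxed problem does not involve the agent's own initial Karma, so types that differ only in $k(1)$ can be given the same multipliers.

Every policy of Problem 2 satisfies (6). By (2), its cost obeys
$$U-V=\sum_t\mathbb E\,\xi(t)+\sum_i\beta_i,$$
where
$$\beta_i=\bar k\lambda_i(1)-\sum_t\lambda_i(t)\,\mathbb E\,p_{J(t),i}=\sum_t\nu_i(t)\big(\bar k-S_i(t)\big)\ge0 .$$
All terms are non-negative, so (3) follows from $U\le V+o(T)$. Equilibrium policies are optimal up to $o(T)$. It thus suffices to construct one policy with cost $V+o(T)$, uniformly in the flows.

*Step 2: Building a reserve.* Take relaxed rules with cost at most $V+1$, and let $S(t)$ now refer to them. Put
$$B=\lceil T^{3/4}\rceil,\qquad c=\frac r{2P}\le\frac12,\qquad\epsilon_t=\min\{1,(B/t)^c\}.$$
Then $0\le\epsilon_t-\epsilon_{t+1}\le c\,\epsilon_t/t$ and $\sum_{t\le T}\epsilon_t=O(T^{1-c/4})$.

Consider the process that, independently on each day, takes the reward route with probability $\epsilon_t$ and follows the relaxed rule otherwise. Use summation by parts and $-P\tau\le S_i(\tau)\le\bar k$. The expected spending of currency $i$ up to a day $t\ge B$ is at most
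$$(1-\epsilon_t)S_i(t)-\sum_{\tau<t}(\epsilon_\tau-\epsilon_{\tau+1})S_i(\tau)-r\sum_{\tau\le t}\epsilon_\tau\ \le\ \bar k-(r-Pc)\sum_{\tau\le t}\epsilon_\tau\ \le\ \bar k-\frac{rB}2 .$$
The daily payments are independent and bounded by $P$. For large $T$, Kolmogorov's maximal inequality shows that some balance is below $P$ after some day $t\ge B$ with probability at most
$$\pi_T=\frac{mTP^2}{(rB/2-\bar k-P)^2}=O(T^{-1/2}).$$

Follow the process until this happens, and take the reward route from then on. The first $B$ days use only the reward route, so the resulting policy is always affordable. On day $t$ it departs from the relaxed rule with probability at most $\epsilon_t+\pi_T$, on an event independent of $u(t)$. Its cost is therefore at most
$$V+1+\bar sD\sum_t(\epsilon_t+\pi_T)=V+o(T).\qquad∎$$

## Appendix C: Proofs of Lemma V.1 and Theorem V.2

*Proof of Lemma V.1.* For $i<L$, let
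$$\delta_i=p_{J,i}-p_{\hat J,i}=\mathbf 1\{J\text{ has tier}\le i\}-\mathbf 1\{u\le F_i\}.$$
If $u\le F_i$, then $s\ge\theta_i$ and $\delta_i\le0$. Otherwise, $s\le\theta_i$ and $\delta_i\ge0$. In both cases,
$$s\,\delta_i\le\theta_i\delta_i,\qquad\text{equivalently}\qquad\delta_i/\theta_i\le\delta_i/s.\tag{7}$$
Comparing $J$ with $\hat J$ in (2) gives
$$s\,(d_J-d_{\hat J})+\sum_{i<L}\lambda_i\delta_i\le\xi.\tag{8}$$
If $s\ge\eta$, divide (8) by $s$ and apply (7) to obtain (4). If $s<\eta$, then $u>F_i$ and $\delta_i\ge0$ for all $i<L$. Hence (8) gives
$$\sum_{i<L}\frac{\lambda_i\delta_i}{\theta_i}\le\frac{\xi+sD}\eta\le\frac\xi\eta+D .$$
Adding $d_J-d_{\hat J}\le D$ yields (4). ∎

*Proof of Theorem V.2.* Fix a type and apply (4) with the shadow prices of Lemma IV.1. Take expectations and sum over days, using (3) and $\mathbb E\,p_{\hat J,i}=0$:
$$\frac1T\sum_t\mathbb E\big[d_{J(t)}(x(t))-d_{\hat J(t)}(x(t))\big]\le o(1)+2D\,\mathbb P(s<\eta).\tag{9}$$
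Since $\eta$ can be arbitrarily small, the left-hand side has non-positive limit superior.

At the target flow, with $\Delta_i=\ell_{i+1}-\ell_i>0$, we have
$$d_J(\hat x)-d_{\hat J}(\hat x)=-\sum_{i<L}\Delta_i\delta_i.\tag{10}$$
Balances are non-negative, so $\sum_t\mathbb E\,\delta_i(t)\le\bar k$. Therefore
$$\sum_t\mathbb E\big[d_{J(t)}(\hat x)-d_{\hat J(t)}(\hat x)\big]\ge-D\bar k.\tag{11}$$

Subtract (11), divided by $T$, from (9), and sum over the types weighted by their masses. The choices $J(t)$ generate $x(t)$ and the choices $\hat J(t)$ generate $\hat x$. The left-hand side thus becomes $\frac1T\sum_tM(x(t))$, which must tend to zero. By compactness, for every $\varepsilon>0$ there is a constant $c_\varepsilon$ with $\|x-\hat x\|\le\varepsilon+c_\varepsilon M(x)$ for all feasible $x$. This proves convergence.

By uniform continuity of the discomforts, we may now replace $x(t)$ by $\hat x$ in (5). By (11), the average discomfort of each type has limit inferior at least $\int\ell$. The mass-weighted sum of these averages tends to $\sum_e\hat x_ed_e(\hat x_e)$, which equals the mass-weighted sum of the lower bounds. This gives the first limit.

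For the second, (7) and (10) give
$$s\big(d_J(\hat x)-d_{\hat J}(\hat x)\big)\ge-\sum_{i<L}\Delta_i\theta_i\delta_i,$$
so $\liminf U/T\ge\int\sigma\ell$. Conversely, the reference choices satisfy (6). Appendix B then gives $U\le V+o(T)\le T\int\sigma\ell+o(T)$. ∎

## Appendix D: Proof of Proposition V.3

Write $\lambda_i(t)=\gamma\max\{k_{\rm ref}-k_i(t),0\}$. All prices are below $1$, so only a balance $k_i(t)<1$ with $i<L$ could become negative. In that case $\lambda_i(t)>s_{\max}D$. Any route of tier $L$ is then strictly better than every route with a positive price in currency $i$. Hence the chosen routes are affordable.

The slack is zero, and $\lambda(t)$ is independent of the reference choice $\hat J(t)$. Letting $\eta\to0$ in (4) gives
$$\mathbb E\big[d_{J(t)}(x(t))-d_{\hat J(t)}(x(t))\big]\le-\sum_{i<L}\theta_i^{-1}\,\mathbb E\big[\lambda_i(t)p_{J(t),i}\big].$$
The function $\Psi(k)=\frac\gamma2\max\{k_{\rm ref}-k,0\}^2$ has a $\gamma$-Lipschitz derivative, so
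$$\Psi(k_i(t+1))\le\Psi(k_i(t))+\lambda_i(t)p_{J(t),i}+\gamma/2 .$$
Summing yields $\sum_t\lambda_i(t)p_{J(t),i}\ge-\Psi(0)-\gamma T/2$. Thus (9) holds with right-hand side $m\gamma/(2\theta_{\min})+O(1/T)$. Combining it with (11) as before proves the claim. ∎

## Appendix E: Proofs of Lemma V.4 and Theorem V.5

*Proof of Lemma V.4.* For any ordered tuple $j_0,\dots,j_{m+1}$ of offered routes, the $m+1$ vectors $v_l=p_{j_{l-1}}-p_{j_l}\in\mathbb R^m$ are linearly dependent. For each tuple, fix one relation of the form
$$v_{l_0}=\sum_{l>l_0}c_lv_l,\tag{12}$$
where an empty sum is zero. There are finitely many tuples, so some $\Gamma\ge1$ bounds all the sums $\sum_l|c_l|$. This constant depends only on the prices. Let $K$ be so large that
$$\omega:=\frac{4D}\eta e^{-K\eta/2}<\frac1\Gamma .$$

Suppose that routes $j_0,\dots,j_{m+1}$, ordered by increasing discomfort, violate the claim. Then $\eta\le D$. By Markov's inequality, $\mathbb P(\xi>\eta/2)\le\eta/2$. Hence each $j_l$ has slack at most $\eta/2$ on a closed set of ranks in $[0,1]$ of measure at least $\eta/2$. In particular, it has such slack at two urgencies $s_l^+,s_l^-\ge1$ with $s_l^+\ge e^{K\eta/2}s_l^-$.

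Put $g_l=\lambda^\top v_l$. Comparing $j_l$ with $j_{l-1}$ at urgency $s_l^+$ gives
$$g_l\ge s_l^+\eta-\eta/2\ge s_l^+\eta/2>0,\qquad l=1,\dots,m+1 .$$
Comparing $j_l$ with $j_{l+1}$ at urgency $s_l^-$ gives
$$g_{l+1}\le s_l^-D+\eta/2\le2Ds_l^-,\qquad l=1,\dots,m .$$
Thus $0<g_{l+1}\le\omega g_l$. Multiplying (12) by $\lambda^\top$ now yields $g_{l_0}\le\Gamma\omega\,g_{l_0}<g_{l_0}$, a contradiction. ∎

*Proof of Theorem V.5.* For any $m+2$ routes of one pair, take the smallest of their flows and their pairwise absolute discomfort differences. Let $\Phi(f)$ be the maximum of this number over all such sets of routes, or zero if there are none. Then $\Phi$ is continuous and $\mathcal F_m=\{\Phi=0\}$. So $\mathcal F_m$ is compact, and it contains every flow that uses one route per pair. By compactness, there is an $\eta>0$ such that $\Phi(f)<\eta$ implies $C(x(f))\ge C_m-\varepsilon$.

Choose $K$ so that Lemma V.4 holds for this $\eta$ and all menus. By Lemma IV.1, all agents of a pair share the same shadow prices. By (3), on all but $o(T)$ days, a randomly drawn agent of each pair has expected slack at most $\eta^2/4$. She takes route $j$ with probability $f_j(t)/Q_w\ge f_j(t)$. On these days, Lemma V.4 gives $\Phi(f(t))<\eta$. Since $C$ is bounded, the other days do not affect the limit. ∎

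## Appendix F: Proof of Proposition III.3

For small $c$, the function $\sigma_c$ is positive and strictly decreasing. Suppose an equilibrium sequence converges to $\hat x$. By Lemma IV.1, we can select one day for each horizon so that the arc flows tend to $\hat x$ and the mean slack tends to zero. Along a subsequence, the route flows tend to some $f$ with $x(f)=\hat x$, and the joint law of $(u,J)$ converges weakly. Let $j_0,\dots,j_L$ be the routes used by $f$, ordered by increasing discomfort.

Each of these routes eventually has slack at most $1$ for some urgency. The differences $\lambda^\top(p_{j_l}-p_{j_0})$ are therefore bounded. They lie in a fixed linear subspace, so along a further subsequence they tend to $\bar\lambda^\top(p_{j_l}-p_{j_0})$ for some $\bar\lambda\in\mathbb R^m$.

Under the limit law, $J$ almost surely minimizes $\sigma_c(u)d_j(\hat x)+\bar\lambda^\top p_j$ over $j_0,\dots,j_L$. The discomfort of a minimizer is non-decreasing in $u$. The choice hence switches from $j_{l-1}$ to $j_l$ at $F_l=f_{j_0}+\dots+f_{j_{l-1}}$, where the two routes tie:
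$$\sigma_c(F_l)\big(d_{j_l}(\hat x)-d_{j_{l-1}}(\hat x)\big)=\bar\lambda^\top(p_{j_{l-1}}-p_{j_l}),\qquad l=1,\dots,L.\tag{13}$$

Let $N'$ be the affine dimension of the arc incidence vectors of $j_0,\dots,j_L$. By Carathéodory's theorem, $N'+1$ routes can carry $\hat x$, so $N'>m$. The flows with this support and with arc flows $\hat x$ form a relatively open subset of an affine space of dimension $L-N'$.

Regard (13) as $L$ equations in $(c,f,\bar\lambda)$. The $F_l$ are distinct and $L<n$, so the derivative with respect to $c$ is a row-scaled Vandermonde matrix of rank $L$. The solutions thus form a $C^1$ manifold of dimension
$$n+(L-N')+m-L<n .$$
Its projection onto $c\in\mathbb R^n$ has measure zero. There are finitely many supports, which completes the proof. ∎

## Appendix G: Proof of Theorem VI.1

*Grouping routes.* Let $f^\star$ be optimal, with arc flows $x^\star$, and let $C_e(y)=y\,d_e(y)$. The routes of pair $w$ used by $f^\star$ share the same marginal cost $\mu_w=\sum_{e\in j}C_e'(x_e^\star)$. Every flow on these routes therefore satisfies
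$$C(x)-C^\star=\sum_eB_e,\qquad B_e=C_e(x_e)-C_e(x_e^\star)-C_e'(x_e^\star)(x_e-x_e^\star).\tag{14}$$
For $y,z\ge0$ and integers $k\ge0$,
$$y^{k+1}-z^{k+1}-(k+1)z^k(y-z)=(y-z)\sum_{i=1}^k(y^iz^{k-i}-z^k)\le k(y-z)(y^k-z^k).$$
Summing over monomials gives $B_e\le q\,(d_e(x_e)-d_e(x_e^\star))(x_e-x_e^\star)$.

Partition the used routes of each pair into at most $m+1$ groups. Let $f$ minimize the Beckmann potential $\sum_e\int_0^{x_e}d_e$ [24] among the flows on these routes that give each group the same total as $f^\star$. Within a group, $f$ uses only routes of least discomfort. Hence $f\in\mathcal F_m$, and every group $H$ satisfies
$$\sum_{j\in H}d_j(x)(f_j-f_j^\star)\le0.\tag{15}$$
Together with the bound on $B_e$, this gives
$$\sum_eB_e\le q\sum_jd_j(x^\star)(f_j^\star-f_j)\le q\sum_H\sum_{j\in H}f_j^\star\Big(d_j(x^\star)-\min_{j'\in H}d_{j'}(x^\star)\Big).\tag{16}$$
On a parallel network, (16) holds for each group separately.

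*Upper bound in (a).* Since $d_e\le C_e'\le(q+1)d_e$, the used routes of pair $w$ satisfy $\mu_w/(q+1)\le d_j(x^\star)\le\mu_w$, as in [19]. Group them by $m+1$ geometric intervals of ratio $R=(q+1)^{1/(m+1)}$. Then (14) and (16) give
$$C_m-C^\star\le q(1-1/R)\,C^\star\le q\ln(R)\,C^\star .$$

*Lower bound in (a).* Let $n=8(m+1)$ and rescale flows so that the demand is $n$. Take a path $v_0\to v_1\to\dots\to v_n$ starting at the origin, with an exit arc from each $v_j$, $j\ge1$, to the destination. Route $j$ leaves the path at $v_j$.

Path arc $i$ carries $X_i=\sum_{j\ge i}f_j$ and has discomfort $X_i$. Put $X_i^\star=n-i+1$, and give exit $j$ the discomfort $\frac n2f_j+2\sum_{i>j}X_i^\star$. At $f^\star=(1,\dots,1)$ every route has marginal cost $n^2+2n$, so $f^\star$ is optimal. Moreover,
$$C^\star=n(n^2+2n)-\sum_i(X_i^\star)^2-\frac{n^2}2\le n^3,\qquad C(x)-C^\star\ge\frac n2\sum_j(f_j-1)^2 .$$

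Let $f\in\mathcal F_m$, and call a route $j\le n/4$ *good* if $|f_j-1|\le1/2$. Good routes are used. For $i\le n/4$ we have $2X_i^\star-X_i>n/2$, because $X_i\le n$. Good routes $j<j'$ therefore satisfy
$$d_j(x)-d_{j'}(x)=\sum_{j<i\le j'}(2X_i^\star-X_i)+\frac n2(f_j-f_{j'})>0 .$$
So at most $m+1=n/8$ routes are good, and at least $n/8$ routes have $|f_j-1|>1/2$. It follows that $C(x)-C^\star\ge n^2/64\ge C^\star/(64n)$.

*Notation for (b).* Discard the arcs unused at the optimum and normalize the common marginal cost to $1$. Put $\ell_j=d_j(x_j^\star)$ and $\tau_j=x_j^\star d_j'(x_j^\star)=1-\ell_j$. Since $0<\tau_j\le q\ell_j$, we can write
$$\ell_j=\cos^2\alpha_j,\qquad\tau_j=\sin^2\alpha_j,\qquad0<\alpha_j\le A:=\arctan\sqrt q .$$
Let $x_j=x_j^\star(1+z_j)$. There are weights $\omega_{j1},\dots,\omega_{jq}\ge0$, summing to one, such that
$$d_j(x_j)-\ell_j=\tau_j\sum_k\omega_{jk}\frac{(1+z_j)^k-1}k,\qquad B_j=x_j^\star\tau_j\sum_k\omega_{jk}\frac{(1+z_j)^{k+1}-1-(k+1)z_j}k .$$
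In particular, $|d_j(x_j)-\ell_j|\ge\tau_j|z_j|/q$ for all $z_j\ge-1$. As $z_j\to0$, with constants depending only on $q$,
$$d_j(x_j)-\ell_j=\tau_jz_j\,(1+O(z_j)),\qquad B_j\le\frac{q+1}2\,x_j^\star\tau_jz_j^2\,(1+O(z_j)).\tag{17}$$
The second relation is an equality if $\omega_{jq}=1$.

*Upper bound in (b).* Let $n=m-\lceil m^{3/4}\rceil$, $h=A/n$ and $\alpha_0=n^{-3/4}$. All error terms below are uniform over the networks.

The arcs with $\alpha_j\le\alpha_0$ have $\ell_j\in[1-n^{-3/2},1]$. Split this range into $\lceil n^{3/4}\rceil$ equal intervals and group the arcs accordingly. By (16), they contribute at most $qn^{-9/4}$ to (14). This is $o(m^{-2})\,C^\star$, because $C^\star\ge1/(q+1)$.

Group the other arcs by the cell containing $\alpha_j$ in a grid of spacing $h$ with a uniformly random offset. At most $n+1$ cells are needed, so there are at most $m+1$ groups in total.

Consider one such group $H$, whose cell has midpoint $\beta$. Some arc of $H$ has $z_j\ge0$ and some has $z_j\le0$. The common discomfort of its used arcs therefore lies between $\min_H\ell_j$ and $\max_H\ell_j$. The discomfort of an unused arc lies between that common value and its own $\ell_j$. Hence $|d_j(x_j)-\ell_j|=O(h\alpha_j)$ for all $j\in H$, and $z_j=O(h/\alpha_0)=o(1)$.

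From (15) and $\sum_Hx_j^\star z_j=0$ we obtain
$$\sum_H\big(d_j(x_j)-\ell_j\big)x_j^\star z_j\le\sum_H(\cos^2\beta-\ell_j)\,x_j^\star z_j .$$
By (17) and the Cauchy–Schwarz inequality,
$$\sum_Hx_j^\star\tau_jz_j^2\le(1+o(1))\sum_Hx_j^\star\frac{(\cos^2\beta-\ell_j)^2}{\tau_j}=(4+o(1))\sum_Hx_j^\star\ell_j(\alpha_j-\beta)^2 .$$
The last step uses $\cos^2\beta-\cos^2\alpha=\sin(\alpha+\beta)\sin(\alpha-\beta)$ and $h=o(\sin2\alpha_j)$.

Over the random offset, the squared distance from each $\alpha_j$ to the midpoint of its cell has mean $h^2/12$. Since $\sum_jx_j^\star\ell_j=C^\star$, some offset gives
$$C_m-C^\star\le(1+o(1))\,\frac{q+1}2\cdot\frac{4h^2}{12}\,C^\star=(1+o(1))\,\frac{(q+1)A^2}{6m^2}\,C^\star .$$

*Lower bound in (b).* Fix $a\in(0,A)$ and $\varepsilon\in(0,1)$. Take $N=m^2$ arcs with angles $\alpha_j=a+j(A-a)/N$ and the corresponding $\ell_j$ and $\tau_j$. Set $x_j^\star=Z/\ell_j$, where $Z$ makes these flows sum to one, and
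$$d_j(y)=\ell_j+\frac{\tau_j}q\big((y/x_j^\star)^q-1\big).$$
The coefficients are non-negative, and all marginal costs at $x^\star$ equal $1$. Thus $x^\star$ is optimal and $C^\star=NZ$.

Let $x\in\mathcal F_m$. Let $\mathcal A$ be the set of angles $\arccos\sqrt\ell$ of its discomfort levels $\ell\le1$, so that $|\mathcal A|\le m+1$. All $\alpha_j$ lie in the compact interval $[a,A]\subset(0,\pi/2)$. By (17), there is a $\zeta\in(0,1)$, independent of $m$, with the following property. If $|z_j|\le\zeta$, then arc $j$ is used, $d_j(x_j)=\cos^2\hat\alpha$ for some $\hat\alpha\in\mathcal A$, and
$$B_j\ge2(1-\varepsilon)(q+1)\,Z\,(\hat\alpha-\alpha_j)^2 .$$
If $|z_j|>\zeta$, then $B_j\ge cZ$ for a constant $c>0$ independent of $m$. Put $r_0=(A-a)/(2(m+1))$. For large $m$, both cases give
$$B_j\ge2(1-\varepsilon)(q+1)\,Z\min\{\operatorname{dist}(\alpha_j,\mathcal A),r_0\}^2 .$$

The fraction of angles $\alpha_j$ within distance $r$ of $\mathcal A$ is at most $r/r_0+(m+1)/N$. Consequently,
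$$\frac1N\sum_j\min\{\operatorname{dist}(\alpha_j,\mathcal A),r_0\}^2\ge\int_0^{r_0}2r\Big(1-\frac r{r_0}-\frac{m+1}N\Big)dr=\Big(\frac13-o(1)\Big)r_0^2 .$$
By (14),
$$\frac{C_m}{C^\star}-1\ge(1-\varepsilon-o(1))\,\frac{(q+1)(A-a)^2}{6m^2}.$$
Letting $m\to\infty$ and then $a,\varepsilon\to0$ completes the proof. ∎
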